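# Sharp Dependence Bounds and Complete Orientation for Bayesian Networks over Labeled DAGs

Claude

*Autonomous unpublished manuscript*

## Abstract

Labeled directed acyclic graphs (LDAGs) describe context-specific independence in Bayesian networks. Hyttinen, Pensar, Kontinen and Corander proved that a d-connection in one context makes two variables dependent for some parameter values. We strengthen this to a sharp quantitative bound. For random parameters, the dependence is at most $\lambda$ with probability $O(\sqrt\lambda)$, up to logarithmic factors, and the constants involve only the neighborhood of the connection. The exponent $1/2$ holds for every independence that the LDAG does not imply, and it is optimal already for a path with two edges. For d-connections through tree-structured tables the optimal exponent is $1$. As an application, we learn the equivalence class of a bounded-degree LDAG with random parameters from polynomially many samples. We also disprove the conjecture that the LPC algorithm is orientation complete: no finite set of local rules is complete, whereas a simple elimination procedure is.

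**Keywords:** directed graphical models; context-specific independence; strong faithfulness; structure learning; causal discovery.

## 1. Introduction

Structure learning for graphical models relies on connections in a graph being visible as dependence in data. This link is delicate under context-specific independence (CSI), where a parent influences its child only for certain values of the other parents (Boutilier et al., 1996).

The labeled DAGs of Pensar et al. (2015) record these values on the edges. Hyttinen et al. (2018, Theorem 1) gave a necessary separation criterion for them: if $X$ and $Y$ are d-connected given $S$ in the DAG of a single full context $v$, then the LDAG does not imply $X\perp\!\!\!\perp Y\mid S=v[S]$. From this they derived a faithfulness assumption and the LPC algorithm, which uses exact independence information and whose orientation rules they conjectured to be complete. Their criterion supplies one dependent distribution. It leaves open how large the dependence typically is, and hence whether a finite sample can detect it.

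In this paper, we determine the worst-case exponent $\ell$ with which the probability of a dependence below $\lambda$ decays as $\lambda^\ell$. Table 1 gives the result. Labels can make a dependence proportional to the square of a difference of parameters, and we prove that nothing gives a smaller exponent.

| | Tree-structured tables | Arbitrary labels |
|---|---|---|
| d-connection in one context | $1$ | $1/2$ |
| Any independence that is not implied | $1/2$ | $1/2$ |

*Table 1: Exact worst-case exponents.*

After the definitions in Section 2, we state the quantitative criterion in Section 3. Section 4 applies it to finite-sample learning and settles the orientation conjecture. Section 5 discusses related work and Section 6 concludes. The longer proofs are in Appendix A.

## 2. Bayesian Networks over Labeled DAGs

Let $\mathcal V$ be a set of $n$ categorical variables, each with at least two values. An *$A$-line* is a set of assignments that agree outside $A$ and run through all values of $A$. An LDAG $G$ is a DAG on $\mathcal V$ in which each edge $A\to W$ has a label, a set of assignments to $pa(W)\setminus\{A\}$. Each such assignment forces the rows on one $A$-line of the conditional probability table (CPT) of $W$ to be equal.

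These equalities partition the rows into *classes*, and a CPT consists of one distribution $\theta_W(\cdot\mid c)$ for each class $c$. For a full context $v$, let $\kappa_W(v)$ be the class of the row $v[pa(W)]$. The network has the distribution
$$P(v)=\prod_W\theta_W(v_W\mid\kappa_W(v)).$$

We take LDAGs to be *maximal* (every line inside a class is listed in a label) and *regular* (no label lists all lines). Both can be arranged without changing the model. The *context-specific DAG* $G_v$ then contains $A\to W$ exactly when the $A$-line through $v[pa(W)]$ meets more than one class.

Suppose $X-Y-Z$ is a path in some $G_v$, with $X,Z$ non-adjacent in $G_v$. Following Hyttinen et al. (2018), we call $(X,Y,Z)$ an *LDAG-collider* if $X\to Y\leftarrow Z$, and an *LDAG-non-collider* otherwise. An independence is *implied* if it holds for all CPTs. Two LDAGs are *equivalent* if they have the same positive distributions. An edge is *compelled* if it has the same direction in all equivalent LDAGs.

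For distinct $X,Y\notin S$, we measure dependence by
$$D(X,Y\mid S=s)=\max_{x,y}\big|P(x,y\mid s)-P(x\mid s)P(y\mid s)\big|.$$
In probability bounds, all CPT entries are at least some $\alpha>0$. A collection of CPTs is *$\rho$-random* if its class distributions are drawn independently, each with density at most $\rho$ in the coordinates obtained by dropping one entry. Which entry is dropped does not matter, and necessarily $\rho\ge1$. Uniform draws and small uniform perturbations of given tables are examples. We write $\Pr$ and $\mathbb E$ for this randomness.

## 3. A Quantitative Separation Criterion for Labeled DAGs

Fix $X,Y,S$ and a full context $v$. Put $s=v[S]$ and $D=D(X,Y\mid S=s)$. The original criterion also allows an ordinary conditioning set $C$, which we cover by adding $C=v[C]$ to the context.

**Definition 1 (Connection, carrier)** *A* connection *in $G_v$ is a subgraph consisting of a path that d-connects $X$ and $Y$ given $S$ and, for each collider outside $S$ on this path, a directed path to $S$, stopped at its first node in $S$.*

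*A set $U\supseteq\{X,Y\}$ is a* carrier *if $X\not\perp\!\!\!\perp Y\mid S=s$ for some CPTs, zeros allowed, that make each node $W\notin U$ constantly equal to $v_W$.*

Thus $\mathcal V$ is a carrier exactly when the independence is not implied. Small carriers come from the following local form of the theorem of Hyttinen et al.

**Lemma 2** *The node set of a connection is a carrier.*

Given $U$, let $K$ consist of $U$ and its parents and children in $G$. Put $m=\sum_{W\in K}(1+\deg W)$, where $\deg W$ counts parents and children. Our main result is the following.

**Theorem 3** *Let $U$ be the node set of a connection in $G_v$, or any other carrier. Let the CPTs of $K$ be $\rho$-random and the other CPTs be fixed arbitrarily. Then for $0<\lambda<1$,*
$$\Pr[D\le\lambda]\le\alpha^{-m}\big(100\rho^2\log(e/\lambda)\big)^{|K|}\sqrt\lambda .$$

The bound does not involve $n$ or $|S|$. In a graph of bounded degree, a short connection therefore gives a dependence of constant size with high probability, however many other paths compete with it.

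The exponent improves if the edges of the connection are present in a stronger sense.

**Definition 4 (Rigid edge)** *An edge $A\to W$ is* rigid *at $v$ if every row in $\kappa_W(v)$ has $A=v_A$.*

An edge with an empty label is always rigid. If the classes of each node are the leaves of a decision tree, then every edge of $G_v$ is rigid at $v$.

**Theorem 5** *Let $U$ be the node set of a connection whose edges are rigid at $v$. Let the CPTs of $U$ be $\rho$-random and the other CPTs be fixed arbitrarily. Then for $0<\lambda<1$,*
$$\Pr[D\le\lambda]\le\alpha^{-2m}\big(500\rho^3\log^2(e/\lambda)\big)^{|U|}\lambda .$$

The next result completes Table 1. Part (b) also shows that the power of the logarithm in Theorem 3 is optimal up to an additive constant.

**Proposition 6** *Let all variables be binary and all parameters independent and uniform on $[1/4,3/4]$.*

*(a) There is a five-node LDAG with a two-edge connection for which $\Pr[D\le\lambda]\ge\sqrt\lambda$.*

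*(b) For each $n\ge5$ there are an $n$-node LDAG with tree-structured tables, an independence it does not imply, and $c_n>0$, such that $\Pr[D\le\lambda]\ge c_n\sqrt\lambda\log^{n-5}(1/\lambda)$ for small $\lambda$.*

*(c) For the graph $X\to Y$ we have $\Pr[D\le\lambda]\ge\lambda$.*

**Proof** Write $p_W=P(W=1)$ for a root, and $\delta_W$ for the difference of the two parameters of a node with two classes. Two independent parameters differ by at most $\varepsilon\le1$ with probability at least $\varepsilon$. This gives (c), where $D\le|\delta_Y|$.

(a) We use the controlled swap of Fredkin and Toffoli (1982). Let the roots $A,B,C$ be parents of both $X$ and $Y$. Set $(I,J)=(A,B)$ if $C=0$, and $(I,J)=(B,A)$ if $C=1$. Put the label $C=0$ on $B\to X$ and $A\to Y$, the label $C=1$ on $A\to X$ and $B\to Y$, and the label $A=B$ on both edges out of $C$. The classes of $X$ are then the values of $I$, and those of $Y$ are the values of $J$.

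When $A\ne B$, the path $X\leftarrow C\to Y$ is present, and it is a connection given $S=\emptyset$. Since $IJ=AB$,
$$\operatorname{Cov}(X,Y)=\delta_X\delta_Y\operatorname{Cov}(I,J)=-\delta_X\delta_Y\,p_C(1-p_C)(p_A-p_B)^2 .$$
Hence $D\le(p_A-p_B)^2$.

(b) Let the roots $X,Y,A$ be parents of $Z_0$. Its parameter is $a_x$ when $A=0,X=x$, and $b_y$ when $A=1,Y=y$. Attach an unlabeled chain $Z_0\to\dots\to Z_k$ with $k=n-4$, and condition on $Z_k=1$. With $\gamma=\prod_{i=1}^k\delta_{Z_i}$, the likelihood of $(x,y)$ is a constant plus $\gamma((1-p_A)a_x+p_Ab_y)$. Taking the determinant of $P(x,y,s)$ gives
$$D=\frac{\gamma^2\,|a_1-a_0|\,|b_1-b_0|}{P(s)^2}\prod_{W\in\{X,Y,A\}}p_W(1-p_W).$$
This is not identically zero, and it is at most $\gamma^2$. The $k$ factors of $\gamma$ are independent with densities bounded below near zero. So $\Pr[|\gamma|\le\varepsilon]\ge c\,\varepsilon\log^{k-1}(1/\varepsilon)$ for some $c>0$ and all small $\varepsilon$. ■

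## 4. Constraint-based Learning from Finite Samples

LPC finds separating contexts, detects LDAG-(non-)colliders, and applies orientation rules. Theorem 3 lets us carry out the first two steps from samples. The third step has to be replaced.

### 4.1 Skeleton Search and LDAG-(non-)collider Detection

Suppose all degrees are at most $d$. Let $\hat D$ be the empirical version of $D$, and let $\tau$ be a threshold. Conditioning sets below never contain the pair being tested.

1. Put $Y$ in $nb(X)$ if for every $T$ with $|T|\le d^2$ there is a context $S=s$ with $S\supseteq T$, $|S|\le2d^2$ and $\hat D(X,Y\mid S=s)>\tau$.
2. For each pair $X,Z$, record all contexts $S=s$ with $S\subseteq nb(X)$ or $S\subseteq nb(Z)$ for which $\hat D(X,Z\mid S=s)\le\tau$.
3. Declare $X,Z$ non-adjacent at $v$ if $v$ extends one of their recorded contexts $S=s$. If both are adjacent to $Y$ at $v$, declare $(X,Y,Z)$ a collider if $Y\notin S$, and a non-collider otherwise.

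Step 1 adapts the neighborhood test of Bresler et al. (2013). Step 3 is the detection rule of Hyttinen et al. (2018, Theorem 3).

**Theorem 7** *Fix $d,\alpha,\rho$, let all CPTs be $\rho$-random, and let $0<\delta\le1/2$. There is a threshold $\tau$, depending only on $n,\delta,d,\alpha,\rho$, such that this procedure recovers the skeleton of every $G_v$ and all LDAG-(non-)colliders from $(n/\delta)^4\log^{O(1)}(n/\delta)$ samples, in time polynomial in $n/\delta$. It succeeds with probability at least $1-\delta$ over the CPTs and the data.*

### 4.2 Complete Orientation

Call $W\in R$ *removable from $R$* if, among the triples contained in $R$, it is neither an end of an LDAG-collider nor the middle of an LDAG-non-collider. A removable node stays removable when $R$ shrinks. An ordering of $\mathcal V$ is *admissible* if each node is removable from the set consisting of itself and its predecessors.

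For a node $X$, start from $R=\mathcal V$ and delete removable nodes other than $X$ for as long as possible. Let $R(X)$ be the remaining set. This adapts the sink elimination of Dor and Tarsi (1992).

**Theorem 8** *An ordering is topological for some LDAG equivalent to $G$ if and only if it is admissible. For adjacent $X,Y$, the direction $Y\to X$ is compelled if and only if $Y\in R(X)$.*

The output of Theorem 7 thus yields all compelled edges in polynomial time. Orienting the learned context-specific skeletons by the admissible orderings gives exactly the LDAGs equivalent to $G$, labels included.

### 4.3 Limits of Orientation Rules

A *local rule* inspects the adjacencies, the arrows found so far, and the LDAG-(non-)colliders among a fixed number of nodes, and orients an edge among them. It is *sound* if its conclusion is compelled whenever the arrows it uses are. Rules are applied repeatedly, starting from the undirected skeleton. The rules R0–R4 of LPC are local, so the following disproves the conjecture of Hyttinen et al. (2018, Section 4.3).

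**Theorem 9** *For every $k$ there is a binary LDAG that has compelled edges, but on which sound rules with at most $k$ nodes orient no edge.*

**Proof** Take $r>\max(k,2)$ and a chain $Y_1\to\dots\to Y_r$. Add a node $A$ with edges $Y_1\to A\leftarrow Y_r$, and a node $B$ that is a parent of all others. Label $Y_1\to A$ by $B=0$ and $Y_r\to A$ by $B=1$.

In every context the parents of each node are adjacent, so there are no LDAG-colliders. Each $Y_i$ is the middle of an LDAG-non-collider with its two neighbors on the cycle $A,Y_1,\dots,Y_r$. Also $(Y_1,B,A)$ is an LDAG-non-collider. Hence $A$ is last in every admissible ordering, and the edges into $A$ are compelled.

Suppose a sound rule orients a first edge. Its nodes omit some $Y_j$. Let $G'$ be obtained by deleting $Y_j$ and keeping the other edges and labels. Its context-specific DAGs are those of $G$ without $Y_j$, so the rule also applies to $G'$.

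In $G'$ the nodes other than $B$ form a path, and an end of the remaining path is always removable. Deleting the path from one end or the other gives both directions of each path edge, with all edges at $B$ pointing away from $B$. Deleting from both ends until a single node $W$ is left, and then deleting $B$, gives $W\to B$. By Theorem 8 no edge of $G'$ is compelled, which contradicts soundness. ■

## 5. Related Work

CSI-separation (Boutilier et al., 1996) is sufficient for an independence to be implied. Corander et al. (2019) studied implication axiomatically and showed that it is coNP-hard. The closest result to ours is the criterion of Hyttinen et al. (2018). The idea of freezing the nodes off a path is theirs, and the selector in Proposition 6(b) and Theorem 9 appears in their Figure 1. These works ask whether a dependence can occur, and do not bound its size.

For unlabeled discrete networks, Meek (1995b) showed that unfaithful parameters have measure zero and pointed to near violations as the issue for learning. Meek and Chickering (2003) bounded the probability of exact violations at finite precision, and Boeken et al. (2024) proved topological analogues of the measure-zero result. Strong faithfulness (Zhang and Spirtes, 2003) has been studied through volumes by Uhler et al. (2013) for Gaussian networks, and by Klimova et al. (2015) for discrete log-linear models. Lin et al. (2014) introduced the study of the exponent, a real log canonical threshold, for Gaussian networks. For uniform parameters, the general inequality of Carbery and Wright (2001) gives an exponent of order $1/n$ in our setting. Lemma 10(a) below is an elementary variant of its quadratic case.

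The rules of LPC derive from those of Meek (1995a). Pensar et al. (2015) characterized equivalence of two given LDAGs through their context-specific DAGs, whereas Theorem 8 determines which orientations can be equipped with labels to give an equivalent LDAG. Its proof uses a context-specific form of covered edge reversal (Chickering, 1995), related to the swaps of Görgen and Smith (2018).

## 6. Conclusion

We strengthened the necessary separation criterion for LDAGs to a local bound on the size of the dependence, with optimal exponents. Together with a complete orientation procedure, this recovers the equivalence class from finite samples. We do not know whether the sample size in Theorem 7 is optimal, since another learner might avoid the weak dependencies of Proposition 6.

## Appendix A. Proofs

**Proof of Lemma 2** We give a full proof that allows for all ties between rows. The factorization step follows the polynomial argument of Miklau and Suciu (2007).

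Let $\Gamma$ be the connection and $U$ its node set. No edge of $\Gamma$ leaves a node of $S$. A *block* is a pair $(W,c)$ with $W\in U$ and $c$ a class of $W$. Let $\xi$ assign to every block a value of its node. Define a context $\omega=\omega(\xi)$ in topological order: $\omega_W=\xi_{W,\kappa_W(\omega)}$ for $W\in U\setminus S$, and $\omega_W=v_W$ otherwise. Call $\xi$ *valid* if $\xi_{T,\kappa_T(\omega)}=v_T$ for all $T\in S\cap U$. With the nodes outside $U$ frozen at $v$, the probability $P(x,y,s)$ equals
$$M_{xy}=\sum_{\xi\text{ valid},\ \omega_X=x,\ \omega_Y=y}\ \prod_{(W,c)}\theta_W(\xi_{W,c}\mid c).$$
Regard all entries as indeterminates. Each $M_{xy}$ is nonzero and homogeneous of degree one in every block.

Suppose $U$ is not a carrier. Then all $2\times2$ minors of $M$ vanish on probability vectors, and by homogeneity they vanish identically. Unique factorization gives polynomials with $M_{xy}=g_xh_y$. By degree, each block occurs either in all $g_x$ and no $h_y$, or the reverse. Call it *left* or *right* accordingly. Comparing monomials shows that the valid $\xi$ form a product of a set of left parts and a set of right parts. On this product, $\omega_X$ depends only on the left part and $\omega_Y$ only on the right part.

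The *readings* are the functions $\omega_X$, $\omega_Y$, and $\kappa_T(\omega)$ for $T\in S\cap U$.

*Claim 1: each reading depends on the blocks of one side only.* Readings ignore the blocks of nodes in $S$. We may therefore set all those blocks to their values in $v$, which makes $\xi$ valid. This proves the claim for $\omega_X$ and $\omega_Y$.

Now let $c$ be an attained value of $\kappa_T(\omega)$, with $(T,c)$ on the left, say. Change the value in this one block. The result is invalid exactly when $\kappa_T(\omega)=c$, and its right part is still that of a valid assignment. So the event $\kappa_T(\omega)=c$ depends only on left blocks. Nonempty events depending on opposite sides intersect. Hence all attained classes of $T$ lie on the same side, proving the claim.

*Claim 2: if $A_0\to\dots\to A_k$ is a path in $\Gamma$ with $k\ge1$, then $\kappa_{A_k}(\omega)$ depends on the block $b=(A_0,\kappa_{A_0}(v))$, even with all nodes off this path held at $v$.* We use induction on $k$. With the other nodes held at $v$, the class of $A_k$ is a function of the values of $A_0,\dots,A_{k-1}$. It depends on $A_{k-1}$, since the last edge is in $G_v$. Let $A_j$ be the first node on which it depends. Make $A_{j+1},\dots,A_{k-1}$ constant in such a way that two values $a,a'$ of $A_j$ give different classes.

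If $j=0$, switch $b$ between $a$ and $a'$. Otherwise, induction lets a change in $b$ move $A_j$ between two classes, and we put $a$ and $a'$ in these classes. The blocks of $A_j,\dots,A_k$ do not affect the class of $A_j$, so these choices are compatible. This proves the claim. If $A_k\notin S$, then $\omega_{A_k}$ also depends on $b$, by putting different values in its two classes. This last statement is also true for $k=0$.

Finally, cut the d-connecting path at its colliders. To each collider associate the reading of the node of $S$ that it equals or leads to, and to $X,Y$ their own readings. Each segment has a top node outside $S$ with directed paths, possibly trivial, to both ends. By Claim 2, the readings associated with its ends depend on a common block. By Claim 1 they lie on the same side. Thus $\omega_X$ and $\omega_Y$ lie on the same side, a contradiction. ■

The next lemma lets us integrate out one CPT at a time. Negative powers of zero are infinite.

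**Lemma 10** *Let $\theta\in[0,1]^N$ consist of independent groups of coordinates, each with density at most $\rho$. Let $q$ be a real polynomial of degree at most two, $\theta^\circ\in[0,1]^N$, and $0<t<1$.*

*(a) $\displaystyle\mathbb E|q|^{-t/2}\le\frac{24\rho^2N}{1-t}\,|q(\theta^\circ)|^{-t/2}$.*

*(b) If $q(\theta^\circ)=0$ or $\partial_i^2q=0$, then $\displaystyle\mathbb E|q|^{-t}\le\frac{192\rho^3N}{(1-t)^2}\,|\partial_iq(\theta^\circ)|^{-t}$.*

**Proof** For a random variable $R\ge0$ and $\beta\ge1$, integration of the tail gives
$$\Pr[R\le\varepsilon]\le\beta\varepsilon\ \text{ for all }\varepsilon>0\quad\Longrightarrow\quad\mathbb ER^{-t}\le\beta/(1-t).\tag{1}$$

(a) We may assume $q(\theta^\circ)=1$. By (1) it suffices to show $\Pr[|q|\le\varepsilon]\le24\rho^2N\sqrt\varepsilon$, and we may assume $\varepsilon\le1/8$. Let $a=\max_{i,j}|\partial_i\partial_jq|$.

Suppose $a\ge1/(4N^2)$. Along some direction $e_i$ or $e_i\pm e_j$, the second derivative has absolute value at least $a$. On each line in that direction, $|q|\le\varepsilon$ forces $\theta_i$ to be within $N\sqrt{8\varepsilon}$ of one of two complex roots. This leaves a set of length at most $12N\sqrt\varepsilon$. The transversal coordinate $\theta_j\mp\theta_i$ has range of length two, and at most two groups are involved. Conditioning on the other groups gives the bound.

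Suppose $a<1/(4N^2)$. The quadratic Taylor term at $\theta^\circ$ is at most $1/8$ in absolute value on the cube. If $|q|\le\varepsilon$ anywhere on the cube, then $|\partial_iq(\theta^\circ)|\ge3/(4N)$ for some $i$. Thus $|\partial_iq|\ge1/(2N)$ throughout the cube, and the probability is at most $4\rho N\varepsilon$.

(b) The discriminant $\Delta=(\partial_iq)^2-2q\,\partial_i^2q$ has degree at most two and does not involve $\theta_i$. Fix the other coordinates with $\Delta\ne0$. Then
$$|q|\ge\tfrac12|\Delta|^{1/2}\min_z|\theta_i-z|,$$
where $z$ runs over the roots in $\theta_i$. This is clear if there is one root. If there are two, the distance to the farther one is at least half their separation. By (1),
$$\int_0^1|q|^{-t}\,d\theta_i\le\frac8{1-t}|\Delta|^{-t/2}.$$
Replace the law of the group containing $\theta_i$ by the uniform law on its cube, at the cost of a factor $\rho$. Integrate out $\theta_i$ and apply (a) to $\Delta$. By hypothesis, $\Delta(\theta^\circ)=(\partial_iq(\theta^\circ))^2$. ■

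**Proof of Theorem 3** Write $\varphi_W(\omega)=\theta_W(\omega_W\mid\kappa_W(\omega))$. A node has at most $1/\alpha$ values, so its CPT has $N_W\le\alpha^{-1-|pa(W)|}$ free coordinates. Let $h$ be the number of nodes outside $K$ with a parent in $K$. Then $h+\sum_{W\in K}(1+|pa(W)|)\le m$. Define
$$\Phi=\sum_{\omega:\ \omega[K]=v[K],\ \omega[S]=s}\ \prod_{W\notin K}\varphi_W(\omega)>0,$$
which does not depend on the CPTs of $K$.

In the sum defining $P(s)$, replace $\omega[K]$ by $v[K]$ inside the factors of nodes outside $K$. This changes at most $h$ factors, each by a ratio of at most $1/\alpha$. For fixed values outside $K$, the product of the factors of $K$ sums to at most one. Hence $P(s)\le\alpha^{-h}\Phi$.

Consider a minor
$$f=P(x,y,s)P(x',y',s)-P(x',y,s)P(x,y',s).$$
It has degree at most two in each CPT. Comparing it with the zero minor of the product of the marginals gives $|f|\le2DP(s)^2$. Therefore
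$$D\ge\frac{\alpha^{2h}|f|}{2\Phi^2}.\tag{2}$$

For $W\in K\setminus U$, let $\theta_W^\circ$ be the table with all rows concentrated at $v_W$. No edge joins $U$ to $\mathcal V\setminus K$. So this substitution turns $P(x,y,s)$ into $\Phi M_{xy}$, where $M_{xy}$ is the probability with all nodes outside $U$ frozen. It turns $f$ into $\Phi^2f_U$, where $f_U$ is a minor of $M$.

Since $U$ is a carrier, we can choose $x,x',y,y'$ so that $f_U$ is a nonzero polynomial in the free coordinates. It has integer coefficients, degree at most two in each coordinate, and total degree at most $2|U|$. It is therefore nonzero at some point $\theta_U^\circ$ with coordinates in $\{0,\frac12,1\}$, and there $|f_U|\ge4^{-|U|}$. Lemma 10 does not require this point to consist of probability vectors.

Apply Lemma 10(a) to the CPTs of $K$ in turn, each time conditioning on those that remain. With (2), this gives
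$$\mathbb ED^{-t/2}\le\big(2\alpha^{-2h}4^{|U|}\big)^{t/2}\prod_{W\in K}\frac{24\rho^2N_W}{1-t}\le\sqrt2\,\alpha^{-m}\Big(\frac{48\rho^2}{1-t}\Big)^{|K|}.$$
Take $1-t=1/\log(e/\lambda)$, so that $\lambda^t\le e\lambda$. Markov's inequality and $|K|\ge2$ give the theorem. ■

**Proof of Theorem 5** We keep the notation of the previous proof. The connection $\Gamma$ is connected, no edge of it leaves a node of $S$, and each of its nodes outside $S\cup\{X,Y\}$ has a child in $\Gamma$.

For $W\in U$, choose a value $\bar v_W\ne v_W$ and drop its entry to obtain coordinates. Put $v'_W=\bar v_W$ if $W\notin S$, and $v'_W=v_W$ if $W\in S$. Let $\theta_W^\circ$ have all rows concentrated at $v'_W$, and let $\partial_W$ be the derivative in the coordinate $\theta_W(v_W\mid\kappa_W(v))$. Define
$$a_W(\omega)=\partial_W\varphi_W(\omega)=\mathbf 1[\kappa_W(\omega)=\kappa_W(v)]\big(\mathbf 1[\omega_W=v_W]-\mathbf 1[\omega_W=\bar v_W]\big),$$
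$$b_W(\omega)=\varphi_W(\omega)\big|_{\theta_W^\circ}=\mathbf 1[\omega_W=v'_W].$$
For $R\subseteq U$, put
$$F_R=\sum_{\omega,\omega'}\pm\prod_{W\in R}a_W(\omega)b_W(\omega')\prod_{W\notin R}\varphi_W(\omega)\varphi_W(\omega').$$
The sum is over pairs of full contexts extending $s$ with $\omega_Y=v_Y$, $\omega'_Y=v'_Y$ and $\{\omega_X,\omega'_X\}=\{v_X,v'_X\}$. The sign is positive exactly when $\omega_X=v_X$. Thus $F_\emptyset$ is a minor $f$ as in (2).

Add the nodes of $U$ to $R$ one at a time, starting with $Y$, so that each later node has a $\Gamma$-neighbor in $R$. When adding $W$, view $F_R$ as a quadratic $q$ in the CPT of $W$. In $\partial_Wq(\theta_W^\circ)$, the factor belonging to $W$ is
$$a_W(\omega)b_W(\omega')+b_W(\omega)a_W(\omega').$$
At least one of two cases applies.

- *$W=Y$, or $W$ has a $\Gamma$-child in $R$.* Every contributing pair has $\omega_W=v_W$, by definition or by rigidity. Since $W\notin S$, we have $b_W(\omega)=0$. Hence $q(\theta_W^\circ)=0$.
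- *$W$ has a $\Gamma$-parent $A\in R$.* Every contributing pair has $\omega'_A=v'_A\ne v_A$. Rigidity gives $a_W(\omega')=0$. Hence $\partial_W^2q=0$.

In both cases $\partial_Wq(\theta_W^\circ)=F_{R\cup\{W\}}$, and Lemma 10(b) yields
$$\mathbb E|F_R|^{-t}\le\frac{192\rho^3N_W}{(1-t)^2}\,\mathbb E|F_{R\cup\{W\}}|^{-t}.$$

In a nonzero term of $F_U$ we have $\omega'[U]=v'$, so $\omega_X=v_X$. Every other node of $U$ is $Y$, lies in $S$, or has a $\Gamma$-child. Hence $\omega[U]=v[U]$, and all terms are nonnegative. Keeping the terms in which both contexts agree with $v$ on $K\setminus U$ gives $F_U\ge\alpha^{2|K\setminus U|}\Phi^2$. With (2),
$$\mathbb ED^{-t}\le2\alpha^{-2m}\Big(\frac{192\rho^3}{(1-t)^2}\Big)^{|U|}.$$
Markov's inequality, with the same $t$ as before and $|U|\ge2$, finishes the proof. ■

**Proof of Theorem 7** The Markov blanket $mb(X)$ in the underlying DAG has at most $d^2$ nodes. Call a query $(X,Z,S=s)$ *short* if $S\subseteq mb(X)$ or $S\subseteq mb(Z)$, and it has a connection on at most three nodes in some $G_v$ with $v[S]=s$. There are $O(n)$ short queries. By Theorem 3, with probability at least $1-\delta/2$ all of them have dependence above
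$$\lambda=c\,(\delta/n)^2\log^{-6d-6}(n/\delta),$$
where $c=c(d,\alpha,\rho)>0$.

Set $\tau=\alpha^{d+1}\lambda/4$. The procedure uses polynomially many events, each of probability at least $\alpha^{2d^2+2}$. By Hoeffding's inequality, $O(\tau^{-2}\log(n/\delta))$ samples give $|\hat D-D|<\tau$ in all tests with probability at least $1-\delta/2$. Assume both good events hold.

If $Y\notin mb(X)$, the choice $T=mb(X)$ excludes $Y$ in Step 1. Suppose instead that $Y$ is adjacent to $X$. By regularity the edge is present in some $G_v$. Put $S_0=mb(X)\setminus\{Y\}$ and, given $T$, put $S=T\cup S_0$. Then $P(x\mid y,v[S])=P(x\mid y,v[S_0])$. Let $\gamma$ be the largest change in this probability caused by changing $y$. We have $\gamma\ge D(X,Y\mid v[S_0])>\lambda$. Each value of $Y$ has probability at least $\alpha^{d+1}$ given all other variables, so
$$D(X,Y\mid v[S])\ge\alpha^{d+1}\gamma/2>2\tau.$$
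Thus $nb(X)$ contains the neighbors of $X$ and is contained in $mb(X)$.

If $X,Z$ are non-adjacent in $G_v$, let $Z$ be the later one in a topological ordering. They are independent given $v[pa(Z)\setminus\{X\}]$, so Step 2 records this context. No short query is recorded, and hence adjacent nodes are never declared non-adjacent.

A wrong decision about a triple would require a recorded context that contains the middle of a collider or omits the middle of a non-collider. Either would be a short query. Finally, each decision in Step 3 depends on boundedly many coordinates of $v$, so enumeration takes polynomial time. ■

**Proof of Theorem 8** By Lemma 2 and the separating context just used, $X,Z$ are non-adjacent in $G_v$ exactly when some $X\perp\!\!\!\perp Z\mid S=v[S]$ is implied. By Lemma 2 again, a common neighbor in $G_v$ belongs to such an $S$ exactly when it is a non-collider. By continuity, implication is determined by the positive distributions. So equivalent LDAGs share their context-specific skeletons and LDAG-(non-)colliders, as in Pensar et al. (2015). In particular, their topological orderings are admissible.

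For the converse, first note that any two admissible orderings are joined by adjacent swaps through admissible orderings. The last node of the target ordering is neither an end of a collider nor the middle of a non-collider. Moving it stepwise to the end therefore preserves admissibility, and we then repeat on the earlier nodes.

It suffices to treat one admissible swap of consecutive nodes $X,Y$ in a topological ordering of $G$. Regard missing edges as absent in all contexts. A positive distribution belongs to the model exactly when, for each absent edge $A\to W$ in each context, the law of $W$ given its predecessors is constant on the corresponding $A$-line. The swap leaves these conditions unchanged for $W\ne X,Y$.

Let $T$ be the set of nodes before $X$. Call an assignment $u$ to $T$ *linked* if $X\to Y$ is present at $u$. Consider an $A$-line of assignments to $T$.

- Suppose it contains a linked $u$. For each value of $X$, the edges $A\to X$ and $A\to Y$ are both present or both absent. Otherwise $(A,X,Y)$ would be a non-collider or $(A,Y,X)$ a collider, and the swap would not be admissible.
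- Suppose it contains no linked $u$. The class of $Y$ then ignores $X$ along the line. So the presence of $A\to Y$ does not depend on $X$.

The conditions at $X$ and $Y$ are consequently equivalent to a list of three kinds:

1. $X\perp\!\!\!\perp Y\mid T=u$ for each unlinked $u$.
2. $P(X,Y\mid T)$ is constant on certain lines.
3. $P(X\mid T)$, or $P(Y\mid T)$, is constant on certain lines without linked points.

With $Y$ placed before $X$, the first kind is a label on $Y\to X$. The second consists of labels on both $A\to Y$ and $A\to X$. Given the first kind, the third consists of labels on one of these two edges. Making the resulting LDAG maximal and regular gives an equivalent LDAG for the swapped ordering. This proves the first statement.

In any admissible ordering, the last element of $R(X)$ is removable from $R(X)$, so it must be $X$. Thus $Y\in R(X)$ forces $Y\to X$. If $Y\notin R(X)$, list $R(X)$ in a topological ordering of $G$, followed by the deleted nodes in reverse order of deletion. This ordering is admissible and puts $Y$ after $X$, so some equivalent LDAG has $X\to Y$. ■
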